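# On the Optimal Number of SAT Calls per Sample in XOR-Based Witness Generation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hashing-based generators sample the witnesses of a Boolean formula by calling a SAT solver on the formula conjoined with XOR constraints and blocking clauses. UniGen2 reduced their amortized cost to at most 40 calls per sample, at the price of correlated samples that are uniform only up to a constant factor. We determine the amortized cost of independent uniform samples with such calls, assuming that a candidate witness can be checked without the solver. Our algorithm generates $N$ witnesses whose *joint* distribution is within total variation distance $\varepsilon$ of independent and uniform. In expectation it makes at most $(1+\eta)N+T$ calls and $TN$ formula evaluations and other steps, where $T=2^{O(1/\eta)}\,\mathrm{poly}(n,\log(N/\varepsilon))$ and $n$ is the number of variables. After preprocessing, it runs in parallel without communication. We also show that black-box generators using such calls need the exponential dependence on $1/\eta$. With $T$ evaluations per sample and error $2^{-n}$, their optimal cost is $1+\Theta(1/\log T)$ calls per sample, provided that $T$ exceeds a fixed polynomial in $n$ and $T^2\le N\le 2^{cn^{1/3}}$ for a constant $c>0$.

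## 1 Introduction

In constrained-random verification, a design is simulated on many random solutions of a set of constraints. The generator of these solutions is judged by their distribution and by the number of times it invokes a constraint solver. A randomly seeded solver spends one call per sample but promises nothing about the distribution. Generators based on random XOR constraints come with guarantees, but they enumerate a whole cell of witnesses and discard most of it.

Chakraborty, Fremont, Meel, Seshia and Vardi [6] narrowed this gap with UniGen2, which keeps a constant fraction of each cell. It makes at most 40 expected calls per sample. However, its tolerance must exceed 6.84, and samples from one cell are correlated. Their work raises a natural question. Can the same solver calls deliver independent uniform samples at the cost of the heuristic, one call each?

To achieve this, a generator must keep nearly every witness that the solver returns. It must also use large cells, since each enumeration ends with an unsatisfiable call. XOR hashing looks unsuitable for this, being only 3-wise independent. If the witnesses form a subspace, then a cell with $K$ witnesses is determined by $1+\log K$ of them.

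We show that the answer is nevertheless yes, asymptotically and up to exponentially small error, provided that candidates can be checked without the solver. This holds whenever complete assignments are sampled, since one can then evaluate the formula. Our algorithm, OneGen, rests on two ideas.

- Witnesses that cause strong correlations inside cells lie densely in a few affine subspaces. These subspaces can be learned, and their witnesses can then be sampled with no solver calls.
- On the remaining witnesses, a cell is close to a Poisson process. The discrepancy would accumulate over a long run, but it has an exact expression in terms of rare events. It can be cancelled using far fewer auxiliary samples than there are cells.

OneGen reaches $1+\eta$ amortized calls per sample using local computation exponential in $1/\eta$. Our second result is a matching lower bound for black-box generators that use XOR constraints and blocking clauses. In particular, for sufficiently large polynomial budgets and polynomial sample sizes, their optimal cost is $1+\Theta(1/\log n)$ calls per sample.

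These results concern call complexity. The polynomial overheads are large, and we report no implementation.

## 2 Notation and Preliminaries

Let $F$ be a formula on $n$ variables with witness set $R\subseteq\mathbb F_2^n$. Points are ordered lexicographically, and logarithms are binary. A *flat* is an affine subspace. We write $\mathrm{aff}(Y)$ for the affine hull of $Y$, with $\mathrm{aff}(\emptyset)=\emptyset$.

An *XOR generator* is a randomized algorithm that accesses $R$ through two operations.

- A *SAT call* specifies a system of XOR constraints, with solution set $A$, and a set $X$ of witnesses already found. The solver returns an arbitrary point of $(R\cap A)\setminus X$, or reports that none exists.
- An *evaluation* tests whether a given point lies in $R$.

These SAT calls are the kind that UniGen2 makes. Blocking any other point can be simulated by evaluating it first. Some restriction on calls is needed for their number to be meaningful, since an unrestricted call could contain $N$ copies of $F$.

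A generator of $N$ samples has *error* $\varepsilon$ if, for every nonempty $R$ and every solver, its output is within total variation distance $\varepsilon$ of the uniform distribution on $R^N$. Failure to produce an output counts toward the error.

For $p=2^{-m}$, a *random cell* is the solution set $A$ of $m$ independent uniformly random affine equations. Every affinely independent set $Y$ satisfies $\Pr[Y\subseteq A]=p^{|Y|}$. The *additive energy* of a set $W$ is
$$E(W)=|\{(a,b,c,d)\in W^4:a+b=c+d\}|.$$

We write $\mathrm{Po}(\mu)$ for a Poisson variable of mean $\mu$, so that $\mathbb E\,z^{\mathrm{Po}(\mu)}=e^{\mu(z-1)}$. A *Poisson process* of intensity $\mu(\cdot)$ contains $\mathrm{Po}(\mu(x))$ copies of each object $x$, independently. We use three standard facts.

- A union of independent Poisson processes is a Poisson process.
- Marking the objects independently splits a Poisson process into independent Poisson processes.
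- Processes of intensities $\mu'\le\mu$ are within distance $\sum_x(\mu(x)-\mu'(x))$.

Poisson variables, exponential variables and biased coins are treated as primitives. We also use the following two results.

**Fact A (approximate counting [18, 7]).** The number of witnesses with a given prefix can be estimated within a factor $1+\xi$, with failure probability $\zeta$, using $\mathrm{poly}(n,1/\xi,\log(1/\zeta))$ SAT calls and steps. The estimate depends only on the random bits and on truncated cell sizes, and hence not on the solver.

**Fact B (algorithmic polynomial Freiman–Ruzsa theorem [2, Theorem 1.2]).** Let $X\subseteq\mathbb F_2^n$ be nonempty with $|X+X|\le K|X|$. Given uniform samples from $X$ and membership queries, one can find, with probability at least $1/2$ and in time $\mathrm{poly}(n,K)$, a subspace $V$ with $|V|\le|X|$ such that $K^{O(1)}$ translates of $V$ cover $X$.

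## 3 Related Work

Jerrum, Valiant and Vazirani [14] reduced almost-uniform generation to approximate counting. Bellare, Goldreich and Petrank [3] obtained exact uniformity with an NP oracle and highly independent hash functions. Both methods spend polynomially many calls per sample. UniGen [8] and UniSamp [10] use XOR constraints and take one sample per cell, with cells that grow as the tolerance shrinks. The closest work to ours is UniGen2 [6]. QuickSampler [11] obtains candidates cheaply by adding known witnesses, but has no uniformity guarantee. Lower bounds against solvers that return witnesses are known for approximate counting [5].

Gowers, Green, Manners and Tao [13] proved the polynomial Freiman–Ruzsa theorem. The algorithmic form we need is from a recent preprint of Arunachalam, Dutt, Grewal and Gupte [2]. We combine it with the Balog–Szemerédi–Gowers argument, in a form close to Schoen's [17]. Oracle versions of that argument were given by Tulsiani and Wolf [19] and by Peng [16], who also removes structured subsets repeatedly. Reducing additive energy before applying linear hashing appears in work on 3SUM [1].

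Several other tools are classical. Lemma 1 applies Whitney's broken-circuit cancellation [20], as in the critical problem of Crapo and Rota [9]. Our acceptance rule is a Poisson estimator [4]. Lemma 2 uses the disjointness argument of Erdős and Tetali [12], and the layers in our lower bound imitate the forests of Nagamochi and Ibaraki [15]. Our contributions are the correction of whole cells at vanishing amortized cost, and the matching lower bound.

## 4 A Sampler That Keeps Whole Cells

OneGen runs a routine Prepare once. It then repeats a routine Batch until $N$ witnesses have been produced, and returns the first $N$.

**Parameters.** Let $L$ be the power of two in $[32/\eta,64/\eta)$. Let $t=\lceil C_0(L+\log(nN/\varepsilon))\rceil$ for a large absolute constant $C_0$. Let $\Delta=\mathrm{poly}(n,t)$ bound the cost of one run of the procedure Draw below. Set
$$\Lambda=Lt^2e^{2L},\qquad \theta=\frac1{100\Lambda L\Delta},\qquad M=\text{a prime in }[10\Lambda t^4\Delta,\ 20\Lambda t^4\Delta],$$
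$$\gamma=\frac1{2M^3},\qquad \delta=\frac{\gamma\theta}{6e^{2L}},\qquad r=\lceil\log(1/\delta)\rceil,\qquad D=4((n+1)r+t),\qquad B=\frac D{4\theta}.$$
A quantity is *moderate* if it is at most $2^{O(L)}\mathrm{poly}(n,t)$. In particular, $\Lambda$, $M$, $B$, $1/\delta$ and $2^r$ are moderate.

We first enumerate up to $\lfloor1/\delta\rfloor+1$ witnesses. If this exhausts $R$, we sample from the list. From now on we assume $|R|>1/\delta$.

**Preprocessing.** Prepare builds three objects, as described in Appendix A.3.

1. It builds a slow exact sampler Draw and a power of two $s\in[2|R|,8|R|]$. Draw returns each witness with probability $1/s$, and otherwise returns a blank.
2. It lists a moderate number of flats, each of size at most $s$. The set $W$ of witnesses outside these flats satisfies $E(W)\le\delta^2|R|^3$.
3. It builds a test that labels each finite multiset of points of $W$ as *good* or *bad*. Roughly, a multiset is bad if it often forms affine relations with random witnesses.

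Put $p=L/s$, $\lambda=p|R|\in[L/8,L/2]$ and $\omega=p|W|\le\lambda$. A *configuration* is a finite multiset of points of $W$, and $\uplus$ denotes multiset union. A *draw* is a run of Draw in which results outside $W$ are also treated as blanks.

Making $\mathrm{Po}(L)$ draws yields a Poisson process of intensity $p$ on $W$. Its law is
$$P(Z)=e^{-\omega}p^{|Z|}/Z!,$$
where $Z!$ is the product of the factorials of the multiplicities. Our goal is to sample from $P$ using cells and very few draws.

Let $Y\subseteq W$ be affinely independent. A configuration $Z$ is *free over* $Y$ if it is a set disjoint from $Y$ and
$$w\notin\mathrm{aff}\big(Y\cup\{z\in Z:z>w\}\big)\qquad\text{for every }w\in W\setminus Y.$$
This can be tested with $2^{|Y|+|Z|}$ evaluations. Lemma 1 shows that the configurations that are not free over $Y$ determine exactly the bias of a random cell toward $Y$.

**Algorithm 1: Batch**

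1. Choose $\mathrm{Po}(B)$ random cells. For each cell $A$, list its intersections with the listed flats by linear algebra, evaluate those points, and block the witnesses among them. Then enumerate $W\cap A$ with the solver. Let $Y_1,\dots,Y_b$ be the good configurations obtained.
2. Generate a pool of $\mathrm{Po}(\Lambda D)$ samples from $P$ by draws. For each good $Z$ in the pool, list the indices $i$ such that $Z$ is not free over $Y_i$. Choose $u\in\{1,\dots,D\}$ uniformly, and assign $Z$ to the $u$-th listed index if there is one.
3. For each $i$, run Rare$(\Lambda)$ and assign to $i$ the outputs that are not free over $Y_i$.
4. For each assigned configuration, make $\mathrm{Po}(2L)$ draws, and retain the configuration if none is blank.
5. For each $i$, let $k_0$ and $k_1$ count its retained configurations of even and odd size. Sample $\tau$ from the exponential distribution of mean 1. Reject $Y_i$ if $\tau>t$ or $k_0>t$. Otherwise accept it with probability
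$$\Big(1-\frac1L\Big)\Big(1+\frac\tau{Lt^2}\Big)^{k_0}\Big(1-\frac\tau{Lt^2}\Big)^{k_1}.$$
6. Collect the accepted configurations and the outputs of Rare$((1-1/L)B)$.
7. Add to each collected configuration an independent Poisson process of intensity $p$ on $R\setminus W$. Output all the points in random order.

The quantity in step 5 is a probability because $(1-1/L)e^{1/L}\le1$. Step 7 needs no SAT calls. For each listed flat $V$, it chooses $\mathrm{Po}(p|V|)$ uniform points of $V$ and keeps the witnesses that lie in no earlier flat.

Rare$(I)$ simulates the bad configurations among $\mathrm{Po}(I)$ samples from $P$, using far fewer than $I$ draws. It saves draws by using each one in many configurations. In a $j\times M$ array, a *line* consists of the entries $(i,\,a+bi\bmod M)$ for $1\le i\le j$. The $M^2$ lines are indexed by $(a,b)\in\mathbb Z_M^2$. A line is bad if its nonblank entries form a bad configuration.

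**Algorithm 2: Rare$(I)$**

For $j=0,\dots,t$, put $\pi_j=\Pr[\mathrm{Po}(L)=j]$ and do the following.

1. If $\Pr[\mathrm{Po}(L)\ge j]<1/M$, repeat $\mathrm{Po}(I\pi_j)$ times: make $j$ draws, and output the resulting configuration if it is bad.
2. Otherwise, repeat $\mathrm{Po}(I\pi_jt^3/M^2)$ times: fill a $j\times M$ array with draws, choose $u\in\{1,\dots,t^3\}$ uniformly, and output the configuration of the $u$-th bad line if there is one.

**Parallelization.** Runs of Batch share only the output of Prepare. Each processor can therefore fill its own quota of samples without communicating.

## 5 Analysis

We state the results here and prove them in the Appendix.

**Theorem 1.** *For all $N\ge1$ and $\eta,\varepsilon\in(0,1)$, OneGen is an XOR generator of $N$ samples with error $\varepsilon$. In expectation it makes at most $(1+\eta)N+T$ SAT calls and at most $TN$ evaluations and other steps, where*
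$$T=2^{O(1/\eta)}\,\mathrm{poly}(n,\log(N/\varepsilon)).$$
*If the samples are divided into quotas $N_i\ge1$ among processors that share only the preprocessing, the same error bound holds, and processor $i$ makes at most $(1+\eta)N_i+T$ expected calls.*

The error refers to the entire list. If a fraction $f$ of the witnesses expose a bug, the list misses it with probability at most $(1-f)^N+\varepsilon$, which is the ideal value up to $\varepsilon$. With $\varepsilon=2^{-2n}$, each sample also equals each witness with probability $(1\pm2^{-n})/|R|$.

The next theorem limits only evaluations and SAT calls. All other computation is free.

**Theorem 2.** *There is a constant $c>0$ with the following property. Let $N,T\ge2$ satisfy $(\log T)^2\log N\le cn$. Suppose an XOR generator of $N$ samples has error at most $c/(\log T)^2$, and makes at most $TN$ expected evaluations for every nonempty $R$ and every solver. Then for some nonempty $R$ and some solver, its expected number of SAT calls is at least*
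$$\Big(1+\frac c{\log T}\Big)N.$$

**Corollary 3.** *There are constants $C,c'>0$ such that the following holds for large $n$. If $T\ge n^C$ and $T^2\le N\le2^{c'n^{1/3}}$, then among XOR generators with error $2^{-n}$ and at most $TN$ expected evaluations, the optimal worst-case expected number of SAT calls per sample is $1+\Theta(1/\log T)$.*

Theorem 2 also shows that Theorem 1 needs its assumption about evaluations. In black-box sampling of *projected* witnesses, a membership test is itself a SAT call. Taking $T=2$ shows that at least $1+c$ calls per sample are then required, for error at most $c$ and $2\le N\le2^{cn}$.

## 6 Conclusion

When witnesses can be checked directly, XOR constraints and blocking clauses yield independent uniform samples, up to exponentially small error, at an amortized cost approaching one SAT call each. In the range of Corollary 3, the optimal black-box excess over one call is inversely proportional to the logarithm of the number of evaluations per sample. It remains open to make the overheads practical, and to find the optimal constants for projected sampling and for zero error.

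# APPENDIX

## A Detailed Proofs

Section A.1 derives Theorem 1 and Corollary 3. Sections A.2 and A.3 analyze Batch and Prepare. Section A.4 proves Theorem 2 and can be read independently.

Call a configuration $Z$ *plain* if it consists of at most $r$ distinct, affinely independent points and $\mathrm{aff}(Z)\cap W=Z$. Every subset of a plain configuration is plain. If $Y\uplus Z$ is plain, then $Z$ is free over $Y$. Indeed, a violating $w$ would belong to $Z$, contradicting independence. Define
$$\chi(Z)=\Pr_{Y\sim P}[Y\uplus Z\text{ is not plain}].$$

We say that Prepare *succeeds* if its first two objects are as described in Section 4, and its test is deterministic, takes moderate time, makes no SAT calls, and satisfies the following.

- **(G1)** Every good $Z$ is plain and has $\chi(Z)\le3\theta/2$.
- **(G2)** Every configuration containing a bad configuration is bad.
- **(G3)** For every configuration $X$ with $|X|\le1$, we have $\Pr_{Z\sim P}[X\uplus Z\text{ is bad}]\le\gamma$.

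By Lemmas 5–7, Prepare succeeds with probability at least $1-3\cdot2^{-t}$ and has moderate expected cost.

### A.1 Analysis of OneGen

An *ideal batch* is the union, in random order, of $\mathrm{Po}((1-1/L)B)$ independent Poisson processes of intensity $p$ on $R$. Given its length, it is a list of independent uniform witnesses. The first $N$ entries of a sequence of independent ideal batches are therefore uniform on $R^N$.

*Proof of Theorem 1.* Fix a successful outcome of Prepare. Runs of Batch are then independent and identically distributed, whatever the solver does. By Lemma 3, each is within distance $T_02^{-t}$ of an ideal batch, where $T_0$ is moderate. This is at most $1/L$ when $C_0$ is large.

The length of an ideal batch has mean $(1-1/L)B\lambda$ and variance at most $B(\lambda+\lambda^2)\le2B\lambda^2$. By Chebyshev's inequality, it falls below $(1-2/L)B\lambda$ with probability at most $2L^2/B\le1/L$. A real batch thus reaches this length with probability at least $1-2/L$. The expected number of batches is consequently at most
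$$\frac1{1-2/L}\left(1+\frac N{(1-2/L)B\lambda}\right).$$
By Lemma 4, each batch makes at most $B(\lambda+2)$ expected calls. Since $L/8\le\lambda\le L/2$ and $L\ge32$, Wald's identity bounds the expected total by
$$\frac{1+16/L}{(1-2/L)^2}\,N+BL\le\Big(1+\frac{24}L\Big)N+BL\le(1+\eta)N+BL.$$

Wald's identity also bounds the expected number of steps, and we can couple real and ideal batches one at a time. Hence there is a moderate $T_1\ge1$ such that, given success of Prepare, the algorithm takes at most $T_1N$ expected steps and has error at most $T_1N2^{-t}$. Here an oracle operation counts as one step. For large $C_0$, we have $T_1N2^{-t}\le\varepsilon/8$.

To cover failure of Prepare, we halt the algorithm after $2T_1N/\varepsilon$ steps. By Markov's inequality, this adds at most $\varepsilon/2$ to the error. The total error is at most $\varepsilon/8+\varepsilon/2+3\cdot2^{-t}\le\varepsilon$. Failure of Prepare adds at most $6T_1N2^{-t}/\varepsilon<1$ to each expected cost.

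In the parallel version, we apply the call bound to each quota and impose the same step limit on each processor. The error analysis is unchanged, because it uses only the total expected numbers of batches and steps. ∎

*Proof of Corollary 3.* Apply Theorem 1 with $\varepsilon=2^{-n}$ and $\eta=C_1/\log T$. For large constants $C_1$ and $C$, its overhead is at most $T$. The cost per sample is then at most $1+\eta+T/N=1+O(1/\log T)$. For small $c'$, the hypotheses of Theorem 2 hold, and it gives the lower bound. ∎

### A.2 Analysis of Batch

Throughout this section, Prepare is assumed to have succeeded. Let $Q$ be the law of $W\cap A$ for a random cell $A$.

**Lemma 1.** *Let $Y\subseteq W$ be affinely independent. For $j\in\{0,1\}$, put*
$$a_j(Y)=e^{2\omega}\Pr_{Z\sim P}[Z\text{ is not free over }Y\text{ and }|Z|\equiv j\ (\mathrm{mod}\ 2)].$$
*Then $Q(Y)=P(Y)\,v(Y)$, where $v(Y)=1+a_1(Y)-a_0(Y)$.*

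*Proof.* We claim that every cell $A$ satisfies
$$\mathbf 1[W\cap A=Y]=\sum_{Z\text{ free over }Y}(-1)^{|Z|}\,\mathbf 1[Y\cup Z\subseteq A].\tag{1}$$
Both sides vanish unless $Y\subseteq A$. Suppose that $Y\subseteq A$, and let $U=(W\cap A)\setminus Y$. For $Z\subseteq U$, any $w$ violating freeness lies in $\mathrm{aff}(Y\cup Z)\subseteq A$, and hence in $U$.

If $U$ is empty, the empty set is therefore free, and both sides equal 1. Otherwise let $z_0=\min U$. No $w\in U$ satisfies $z_0>w$, so adding or removing $z_0$ preserves freeness of subsets of $U$. The terms then cancel in pairs. This proves (1).

If $Z$ is free over $Y$, inserting its points in decreasing order shows that $Y\cup Z$ is affinely independent. Taking expectations in (1) gives
$$Q(Y)=p^{|Y|}\sum_{Z\text{ free}}(-p)^{|Z|}.$$
The sum of $(-p)^{|Z|}/Z!$ over all configurations is $e^{-\omega}$. Its sum over those that are not free is $e^{-\omega}(a_0-a_1)$. Hence $Q(Y)=p^{|Y|}e^{-\omega}(1-a_0+a_1)$. ∎

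For good $Y$, property (G1) and $2\omega\le L$ give
$$Lt^2\,(a_0(Y)+a_1(Y))\le\tfrac32\Lambda\theta\le\tfrac1{50}.\tag{2}$$
In particular, $0.98\le v(Y)\le1.02$.

**Lemma 2.** *Rare$(I)$ makes at most $2It^4/M$ expected draws. Its output is a Poisson process of bad configurations whose intensity is at most $I\cdot P$. The total shortfall from $I\cdot P$ on bad configurations is at most $2Ie^L2^{-t}$.*

*Proof.* The values of $j$ handled by the first branch have total probability less than $1/M$, so that branch makes at most $It/M$ expected draws. The second makes at most $(It^3/M^2)\,tM$. The output is a Poisson process, since it comes from Poisson numbers of independent trials with at most one output each.

Let $P_j$ be the law of $j$ draws, so that $P=\sum_j\pi_jP_j$. The first branch has intensity exactly $I\pi_jP_j$ on bad configurations. The second has the same intensity, except for the loss of bad lines beyond the first $t^3$. We now bound this loss.

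In the second branch, $\Pr[\mathrm{Po}(L)\ge j]\ge1/M$. By (G2) and (G3), a line is therefore bad with probability at most $\gamma M=1/(2M^2)$, even conditioned on the value of one entry.

Since $M$ is prime and $j<M$, two lines share at most one entry. Disjoint lines are independent, and the $M$ lines through an entry are independent given that entry. Union bounds give
$$\Pr[\text{there are }t\text{ disjoint bad lines}]\le\big(M^2/(2M^2)\big)^t=2^{-t},$$
$$\Pr[\text{some entry lies on }t\text{ bad lines}]\le tM(2M)^{-t}\le2^{-t}.$$

Suppose neither event occurs. Bad lines are nonempty, by (G2) and (G3). A maximal disjoint family of them covers fewer than $t^2$ entries and meets every bad line. So there are fewer than $t^3$ bad lines.

The lost intensity is thus at most $(M^2/t^3)\cdot2\cdot2^{-t}$ per array, and at most $2I2^{-t}$ in total. Omitting $j>t$ loses at most $I\Pr[\mathrm{Po}(L)>t]\le Ie^L2^{-t}$ more. ∎

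**Lemma 3.** *The output of Batch is within distance $O(B\Lambda e^L2^{-t})$ of an ideal batch.*

*Proof.* The $Y_i$ form a Poisson process of intensity $B\cdot Q$ on good configurations. Fix a good $Z$. The number of indices $i$ for which $Z$ is not free over $Y_i$ is Poisson. By (2) and (G1), its mean is at most $1.02B\chi(Z)\le2\theta B=D/2$. It therefore exceeds $D$ with probability at most $2^{-D}e^{D/2}\le2^{-D/4}$.

There are at most $2^{(n+1)r}$ good configurations. Except with probability $2^{-t}$, every good $Z$ thus has a list of length at most $D$ in step 2.

Condition on $Y_1,\dots,Y_b$ with this property. Step 2 sends each good pool member to each index on its list with probability exactly $1/D$, and never to two indices. By the marking property, the indices receive *independent* Poisson processes. The process for $i$ has intensity $\Lambda P$ on the good configurations that are not free over $Y_i$. Step 3 supplies the bad ones, up to the shortfall in Lemma 2.

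At a cost of $2^{-t}+2B\Lambda e^L2^{-t}$ in distance, we may therefore assume the following. Given the $Y_i$, each index $i$ independently receives a Poisson process of intensity $\Lambda P$ on all configurations that are not free over $Y_i$.

A draw is nonblank with probability $\omega/L$, so step 4 retains a configuration with probability $e^{2\omega-2L}$. Hence $k_0$ and $k_1$ are independent Poisson variables with means $Lt^2a_0(Y_i)$ and $Lt^2a_1(Y_i)$. Without the two cutoffs, the expression in step 5 has expectation
$$\Big(1-\frac1L\Big)\int_0^\infty e^{-\tau}e^{\tau a_0}e^{-\tau a_1}\,d\tau=\frac{1-1/L}{v(Y_i)}.$$
The cutoff $\tau\le t$ removes at most $e^{-0.98t}/0.98\le2^{-t}$ from this. By (2), the cutoff $k_0\le t$ then removes at most
$$\mathbb E\big[2^{k_0}\mathbf 1[k_0>t]\big]\le2^{-t}\,\mathbb E\,4^{k_0}\le2\cdot2^{-t}.$$

By Lemma 1, the factor $v$ cancels. The accepted configurations form a Poisson process of intensity $(1-1/L)B\cdot P$ on good configurations, up to a total shortfall of $3B2^{-t}$. Step 6 adds the corresponding process of bad configurations, up to the shortfall in Lemma 2.

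Within the stated distance, the collection therefore consists of $\mathrm{Po}((1-1/L)B)$ independent samples from $P$. Step 7 turns such a collection into an ideal batch. ∎

**Lemma 4.** *Batch makes at most $B(\lambda+2)$ expected SAT calls and takes moderate expected time.*

*Proof.* Step 1 makes $|W\cap A|+1$ calls per cell, which is $B(\omega+1)$ calls in expectation. All other calls come from draws, whose expected numbers are as follows.

- The pool uses $\Lambda DL=4\theta B\Lambda L=0.04B/\Delta$ draws.
- The runs of Rare use at most $2(B\Lambda+B)t^4/M\le0.4B/\Delta$ draws.
- At most $\Lambda D+B\Lambda\gamma\le5\theta B\Lambda$ configurations are assigned in expectation. So step 4 uses at most $10\theta B\Lambda L=0.1B/\Delta$ draws.

The draws thus cost fewer than $B$ expected calls.

A listed flat meets a random cell in at most $ps=L$ points in expectation. A freeness test between good configurations takes at most $2^{2r}$ evaluations. For the outputs $Z$ of Rare$(\Lambda)$, Lemma 2 bounds the expected sum of $2^{|Z|}$ by $\Lambda e^\omega$. The remaining operations plainly take moderate expected time. ∎

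### A.3 Analysis of Prepare

Each of the following lemmas assumes that the preceding constructions succeeded. The first is the rejection method of [14].

**Lemma 5.** *With probability at least $1-2^{-t}$, one can construct $s$ and Draw as in Section 4. The construction and each run of Draw cost $\mathrm{poly}(n,t)$.*

*Proof.* Apply Fact A with $\xi=1/(8n)$ and $\zeta=2^{-t-n-1}$, and fix its random bits once and for all. With probability at least $1-2^{-t}$, its estimates are accurate for all prefixes. If $\hat R$ is the estimate of $|R|$, let $s$ be the power of two in $[9\hat R/4,\,9\hat R/2)$. Then $2|R|\le s\le8|R|$.

Draw chooses a witness bit by bit, with probabilities proportional to the estimates for the two extensions of the current prefix. It reaches $y$ with a probability $q(y)$ that it can compute, and
$$q(y)\ge(1+\xi)^{-2n}/|R|\ge1/s.$$
It returns $y$ with probability $1/(s\,q(y))$, and a blank otherwise. ∎

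Repeating Draw until it is nonblank gives an exactly uniform witness.

**Lemma 6.** *In moderate time and with probability at least $1-2^{-t}$, one can list flats of size at most $s$ such that the set $W$ of witnesses outside them has $E(W)\le\delta^2|R|^3$.*

*Proof.* We start from $W=R$ and work in rounds. Membership in the current $W$ is decided by one evaluation and linear algebra. We describe a round, and analyze it assuming $E(W)>\delta^2|R|^3$.

Put $\rho(u)=|W\cap(W+u)|/|R|$ and $\sigma=\delta^4/64$. Then $\sum_u\rho(u)\le|R|$ and $\sum_u\rho(u)^2>\delta^2|R|$. By Cauchy–Schwarz, $\sum_u\rho(u)^3\ge\delta^4|R|$.

Sample $x,y$ uniformly from $R$. If both lie in $W$, put $X=W\cap(W+x+y)$, and otherwise put $X=\emptyset$. Each shift $u=x+y$ is used with probability $\rho(u)/|R|$. Hence
$$\mathbb E|X|^2\ge\delta^4|R|^2\qquad\text{and}\qquad\Pr[a,b\in X]\le\rho(a+b)\quad\text{for }a,b\in W.$$
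Let $J$ count the pairs $(a,b)\in X^2$ with $\rho(a+b)<\sigma$. Then $\mathbb EJ\le\sigma|R|^2$. So $|X|^2-32J$ has mean at least $\delta^4|R|^2/2$, and it never exceeds $|R|^2$. With probability at least $\delta^4/4$ it is at least $\delta^4|R|^2/4$, in which case
$$|X|\ge\delta^2|R|/2\qquad\text{and}\qquad J\le|X|^2/32.$$
Assume that this happens.

We next fix two lists of samples. By Hoeffding's inequality and a union bound over $\mathbb F_2^n$, lists of size $\mathrm{poly}(n,1/\delta)$ make all the following estimates accurate with probability at least $1/2$.

- The first list, drawn from $R$, estimates every $\rho(u)$ within $\sigma/4$. Let $H$ consist of the $u$ with estimate at least $3\sigma/4$. Then $H$ contains every $u$ with $\rho(u)\ge\sigma$, and $|H|\le2|R|/\sigma$.
- The second list, drawn from $X$, estimates within $1/16$ the fraction $f(a)$ of $b\in X$ with $a+b\notin H$, for every $a$. Let $X'$ consist of the $a\in X$ with estimate at most $1/8$.

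The mean of $f$ on $X$ is at most $1/32$, so $|X'|\ge|X|/2$. Moreover, $f<1/4$ on $X'$. For $a,a'\in X'$, at least $|X|/2$ choices of $b$ therefore express $a+a'=(a+b)+(a'+b)$ as a sum of two elements of $H$. It follows that
$$|X'+X'|\le2|H|^2/|X|\le2^{18}\delta^{-12}|X'|.$$

The set $X'$ has a deterministic membership test and can be sampled by rejection from $R$. Apply Fact B to obtain a subspace $V$. Choose $x'\in X'$ uniformly, and list $x'+V$ if its size is at most $s$. If Fact B succeeds, then with probability at least $1/2$ this flat contains at least $\delta^{O(1)}|X'|$ points of $X'$.

We run every round under a sufficiently large moderate time limit, which loses at most a constant factor in its success probability. Thus there is $\nu=\delta^{O(1)}$ such that, while the energy is too large, each round removes at least $\nu|R|$ points with probability at least $\nu$. There can be at most $1/\nu$ such removals, and energy never increases. By a Chernoff bound, $O(t/\nu^2)$ rounds suffice. ∎

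**Lemma 7.** *In moderate expected time and with probability at least $1-2^{-t}$, one can construct a test satisfying (G1)–(G3).*

*Proof.* Store $O((nr+t)/\theta^2)$ independent samples $Y$ from $P$. Let $\hat\chi(Z)$ be the fraction of them for which $Y\uplus Z$ is not plain. Call $Z$ bad if $\hat\chi(Z)>\theta$. Plainness can be tested with at most $2^r$ evaluations, so this test takes moderate time and no SAT calls.

If $Z$ is not plain, then $\hat\chi(Z)=\chi(Z)=1$. There are at most $2^{(n+1)r}$ other configurations. By Hoeffding's inequality, $|\hat\chi-\chi|\le\theta/2$ everywhere with probability at least $1-2^{-t}$. This gives (G1). Property (G2) holds because subsets of plain configurations are plain.

For (G3), fix $X$ with $|X|\le1$, and let $Y,Z\sim P$ be independent. Then $X\uplus Y\uplus Z$ consists of $X$ and $J\sim\mathrm{Po}(2L)$ draws. If it is not plain, one of the following occurs:

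- $J\ge r$;
- two of its points coincide;
- an odd number of its points, at least three, sum to a point of $W$.

The last two cases cover affine dependence, because a dependence is a nonempty even subset with sum zero.

The first event has probability at most $2^{-r}\,\mathbb E2^J\le e^{2L}\delta$. Two given positions hold the same point with probability at most $1/s\le\delta$. A given odd set of at least three positions includes two draws. Fix its other entries, and call their sum $u$. By Cauchy–Schwarz,
$$|\{(z,z')\in W^2:u+z+z'\in W\}|=\sum_{w\in W}|W\cap(W+u+w)|\le\sqrt{|W|\,E(W)}\le\delta|R|^2.$$
So this set of positions causes the third event with probability at most $\delta$.

There are at most $2^{J+1}$ sets of positions, and $\mathbb E2^J=e^{2L}$. Hence $\mathbb E_Z\,\chi(X\uplus Z)\le3e^{2L}\delta$. Bad configurations have $\chi>\theta/2$, so Markov's inequality bounds the probability in (G3) by $6e^{2L}\delta/\theta=\gamma$. ∎

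### A.4 Analysis of the Lower Bound

Notation in this section is local. We use a solver that reveals certain witnesses only when it has no alternative. To find them, a generator must exhaust flats covering nearly all the points it explores. If it wastes few calls, these flats have a small spanning set, and its output is then too compressible to be uniform.

*Proof of Theorem 2.* Let $\beta>0$ be a small absolute constant. The constants hidden by $O(\cdot)$ do not depend on $\beta$. By decreasing $c$, we may assume that $T$ is large in terms of $\beta$. Put
$$d=2\lceil2\log T\rceil,\qquad\alpha=2^{-d/2}\le T^{-2},\qquad\kappa=\beta/d.$$
Then $1/T\le\kappa^2$ and $\alpha\le\kappa$. For small $c$, the error is at most $\kappa^2$, and $d^2\log N\le\beta n$. In particular, $\kappa^2\ge1/n^2$, and both $N$ and $1/\alpha$ are at most $2^{\beta n}$.

Suppose, for a contradiction, that the generator makes at most $(1+\kappa)N$ expected calls for every nonempty $R$ and every solver.

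**The instance.** Give every point $x$ independent bits $o(x)$ and $h(x)$, equal to 1 with probabilities $\alpha$ and $\kappa\alpha$ respectively. The point is *ordinary* if $o(x)=1$. It is *hidden* if $o(x)=0$ and $h(x)=1$. Let $R$ consist of the ordinary and hidden points.

On a call $(A,X)$, the solver scans $A\setminus X$ in lexicographic order, reading $o$-bits, and returns the first ordinary point. If there is none, the call *exhausts* $A$. The solver then reads the $h$-bits on $A$ and returns the first unblocked hidden point, if any. An evaluation reads both bits of a point.

We evaluate all outputs at the end, so there are at most $2TN$ expected evaluations. Since this solver is deterministic, we may assume that no query is repeated. When $R=\emptyset$ there are then only $2^{O(n^2)}$ queries. That event has probability at most $\exp(-\alpha2^n)$, so it contributes negligibly to every expectation below.

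**Step 1: Nearly every explored point lies in an exhausted flat.** Let $S$ be the set of points whose $o$-bit is ever read. Let $C\subseteq S$ be the union of the exhausted flats. Let $q_0$ count the calls that return ordinary points, and let $q_1$ count the exhausting calls.

An unread bit is independent of the history. The expected number of ordinary points in $S$ is therefore $\alpha\,\mathbb E|S|$. In expectation, at most $2\alpha TN\le2\kappa^2N$ of them are first read by evaluations. Each of the others is returned by a call, so
$$\alpha\,\mathbb E|S|\le\mathbb Eq_0+2\kappa^2N.$$
Likewise, the expected number of distinct hidden outputs is at most $\kappa\alpha(\mathbb E|C|+2TN)$.

With probability $1-2^{-\Omega(n)}$, we have $|R|\ge2^{0.9n}$, and the hidden fraction of $R$ is $\kappa\pm O(\kappa^2)$. In that case $N$ uniform samples are distinct except with probability $2^{-\Omega(n)}$. By the error bound, the output thus contains, in expectation, at least $(1-O(\kappa))N$ distinct ordinary points and at least $(\kappa-O(\kappa^2))N$ distinct hidden points.

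It follows that $\alpha\,\mathbb E|S|$ and $\alpha\,\mathbb E|C|$ are both at least $(1-O(\kappa))N$. Together with $\mathbb E(q_0+q_1)\le(1+\kappa)N$, this gives
$$\alpha\,\mathbb E|S|=O(N),\qquad\mathbb Eq_1=O(\kappa N),\qquad\alpha\,\mathbb E|S\setminus C|=O(\kappa N).\tag{3}$$

**Step 2: The exhausted flats have a small spanning set.** Call a $d$-dimensional flat *heavy* if at least three quarters of its points lie in $S$. Choose heavy flats greedily, for as long as possible, so that each contains at least $2^d/4$ points of $S$ outside the earlier ones. At most $4|S|/2^d=4\alpha^2|S|$ flats are chosen.

In any heavy flat $V$, the set $I$ of points covered by chosen flats has size greater than $|V|/2$. For $x\in V$ and $u\in I$, the subsets $I$ and $I+u+x$ of $V$ must intersect. So $x$ is a sum of three points of $I$.

Let $G$ consist of affine bases of the chosen flats and of all exhausted flats of dimension below $d$. An exhausted flat of dimension at least $d$ is a union of heavy flats. Hence every point that lies in $C$ or in a heavy flat is a sum of at most $3(d+1)$ points of $G$. By (3),
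$$\mathbb E|G|\le d\,\mathbb Eq_1+4(d+1)\alpha^2\,\mathbb E|S|=O(\beta N).$$

**Step 3: This set spans most returned witnesses.** Fix a call on a flat $A$, together with the history before it. If $\dim A\ge d$, divide $A$ into *blocks* of $2^d$ lexicographically consecutive points. A basis in reduced echelon form shows that each block is a flat. If $\dim A<d$, treat $A$ as a single block.

A block is *closed* if it has dimension $d$ and at least three quarters of its $o$-bits have already been read. Otherwise it is *open*. Closed blocks are heavy. Unread points are never blocked, so the scan passes an open block of dimension $d$ with probability at most $(1-\alpha)^{2^d/4}\le1/2$. The call therefore enters at most two open blocks in expectation.

In each open block, process the unread points in order. Place each in the first of a sequence of *layers* whose current affine hull does not contain it. Every layer is affinely independent, and so has at most $d+1$ points.

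Put $g=\lceil\sqrt\beta/(\alpha d)\rceil\le2\sqrt\beta/(\alpha d)$, and call the points of the first $g$ layers *fragile*. They are determined before the call. The probability that the call returns a fragile point is thus at most
$$2\alpha g(d+1)=O(\sqrt\beta).$$

Suppose instead that the call returns a previously unread, nonfragile point $x$ of an open block. Then $x$ lies in the affine hull of each of $g$ disjoint sets of at most $d+1$ earlier points, all first read in this call. If one of these sets lies in $C$, then $x$ is a sum of at most $3(d+1)^2$ points of $G$.

If none does, the call was the first to read at least $g$ points of $S\setminus C$, and we call $x$ *exceptional*. There are at most $|S\setminus C|/g$ exceptional points. By (3), their expected number is $O(\kappa N/(\alpha g))=O(\sqrt\beta N)$.

Now add to $G$ the returned fragile points, the exceptional points, the ordinary points first read by evaluations, and all outputs that are not ordinary. Every output is then a sum of at most $\ell=3(d+1)^2$ points of $G$. For small $\beta$,
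$$\mathbb E|G|=O(\sqrt\beta N)\le N/4.$$

**Step 4: Counting.** Let $\mathcal F$ be the family of $N$-tuples whose entries are all sums of at most $\ell$ points from a common set of at most $N/2$ points. This family does not depend on $R$. By Markov's inequality, the output lies in $\mathcal F$ with probability at least $1/2$.

On the other hand, $\ell\log N\le12\beta n$, so
$$|\mathcal F|\le2^{nN/2}(N/2+1)^{\ell N}\le2^{0.6nN}.$$
When $|R|\ge2^{0.9n}$, a uniform element of $R^N$ lies in $\mathcal F$ with probability at most $2^{-0.3nN}$. The output therefore lies in $\mathcal F$ with probability at most $\kappa^2+2^{-\Omega(n)}<1/2$, a contradiction.

Since $\kappa=\Omega(\beta/\log T)$, the theorem follows. ∎
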